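# Causal Transfer under Sensor-shift with Far Fewer Sensor Readings than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose demonstrations are recorded by a sensor with $m$ possible readings of a state with $\ell$ values. The exact method of Etesami and Geiger (2020) determines the effect of the demonstrator's actions only if $m\ge \ell$. We ask how small $m$ can be if the demonstrators' own sensor, with $d$ readings, is also known, and the recordings cover many demonstrators with unknown policies.

First we describe the exact solution set and give a linear-algebra algorithm for it. Then we prove a sharp threshold. For generic sensors, $k$ actions, $r$ outcomes and large $\ell$, the policies and the action effect are identified if and only if
$$m\ \ge\ \frac{\ell}{d}+\frac{d-1}{k(r-1)+1}.$$
Thus order $\sqrt\ell$ readings can suffice. We also determine the required number of readings up to a constant factor for every demonstrator sensor, and up to one reading for generically imitating a single demonstrator.

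## 1 Introduction

**Motivation.** Under *sensor-shift*, a demonstrator acts on its own noisy view of a hidden state, while a spectator records the scene through a different sensor. Etesami and Geiger (2020), cited as EG below, recover the hidden mechanisms by inverting the spectator's sensor. With fewer readings than states, they obtain a polytope of solutions.

Their model contains a second known sensor. For imitation, they assume that the demonstrator has the same sensor as the agent being trained, whose characteristics are given. This does not help to recover one demonstrator's action effect. We show that it helps greatly when several demonstrators share that sensor.

**Example 1 (Many drivers, one drone).** In EG's highway example, an indicator light influences both a driver's acceleration and a lane change by another car. The recording drone cannot see the light, so the effect of acceleration is confounded.

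A drone, however, records many drivers. Suppose they perceive the road in the same known way but respond differently. Section 8 gives an instance in which four such drivers identify the effect of acceleration, separately for light on and light off. The light is never recorded, and no driver's policy is known.

**Main tasks, approach and contributions:** We study how many readings the spectator needs for action-effect learning and for imitation. A diverse crowd reduces all ambiguity about the policies to a single $d\times d$ matrix, on which the two known sensors impose linear equations. Our contributions are:

- The exact solution set and an algorithm, for arbitrary sensors under two rank assumptions (Proposition 1).
- The required number of readings, up to a constant factor, for every demonstrator sensor (Proposition 2).
- The sharp threshold for generic sensors (Proposition 3). With many outcomes, a parameter count can give the wrong threshold, and we find the right one (Proposition 4).
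- Thresholds for one demonstrator and for a few (Propositions 5 and 6).

All results are at the population level. Proofs are in the supplement at the end.

## 2 Related work

*Identification with a known sensor.* EG, Kuroki and Pearl (2014), and the discrete result of Vollmer, Pfister and Weichwald (2026) obtain uniqueness from a sensor matrix of full column rank, so $m\ge\ell$. Otherwise, EG and Finkelstein et al. (2020) give solution sets or bounds. EG's exact imitation method additionally takes the distribution of the spectator's reading given the demonstrator's reading as known. This depends on the state distribution, which we leave unknown.

*Proximal methods* do not need known sensors. Their discrete versions use proxies with at least as many categories as the confounder (Miao, Geng and Tchetgen Tchetgen 2018; for imitation, Bo and Ghassami 2026). In our setting, the demonstrator's identity is an instrument (Imbens and Angrist 1994), without a monotonicity assumption. Schur (2026) uses demonstrator diversity for a different purpose, identifying unrecorded actions.

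*Tensor methods* are the closest route to $m<\ell$ (Kruskal 1977; Allman, Matias and Rhodes 2009; Domanov and De Lathauwer 2015), including versions with one known factor (Sørensen and De Lathauwer 2015). Our data amount to an $m\times d\times n$ array with $\ell$ rank-one terms, where $n=k(r-1)+1$. Even with the spectator's factor known, generic uniqueness requires $\ell(d+n-1)\le mdn$, and hence $m>\ell/n$. When $n\ge\ell$, these methods already come close to our threshold. For fixed $n$, they need linearly many readings, whereas order $\sqrt\ell$ can suffice here.

Two ideas are borrowed. Linearizing a bilinear problem through an observed column space is standard in *blind calibration* (Balzano and Nowak 2007; Li, Lee and Bresler 2015). Derksen and Makam (2021) used *Kronecker representations* to obtain exact statistical thresholds, for matrix normal models.

## 3 Background

**Conventions:** We write $\mathbf 1$ for an all-ones vector and $\mathbf e_i$ for a unit vector. Products of vectors indexed by states are entrywise. *Generic* means outside a set of Lebesgue measure zero.

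**Partitions into independent sets:** For a matrix $T$ without zero columns, let
$$\gamma(T)=\max_{U\ne\emptyset}\frac{|U|}{\operatorname{rank}T_U},$$
where $T_U$ consists of the columns in $U$. The columns of $T$ can be partitioned into $\lceil\gamma(T)\rceil$ linearly independent sets (Edmonds 1965). A generic $d\times\ell$ matrix with $d\le\ell$ has $\gamma=\ell/d$.

**Kronecker representations:** These are used only for Proposition 4. Fix $m\ge2$. A representation of dimension $(d,\ell)$ is an $m$-tuple of linear maps $\mathbb C^d\to\mathbb C^\ell$. A homomorphism is a pair of linear maps that intertwines two such tuples.

Define $u_i$ for all integers $i$ by
$$u_0=0,\qquad u_1=1,\qquad u_{i+1}=mu_i-u_{i-1}.$$
For $i\geq 0$, let $P_i$ be the indecomposable representation of dimension $(u_i,u_{i+1})$. The following facts are classical (Kac 1980, 1982; see Derksen and Weyman 2017).

- **(K1)** If $d^2+\ell^2<md\ell$, a generic representation has only scalar endomorphisms.
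- **(K2)** If $d^2+\ell^2>md\ell$ and $\ell>d$, a generic representation is $P_i^\alpha\oplus P_{i+1}^\beta$, for unique $i\ge0$, $\alpha\ge1$, $\beta\ge0$. In all other dimensions, it has no nonzero homomorphism to any $P_j$.
- **(K3)** $\dim\operatorname{Hom}(P_i,P_j)=\max(0,u_{j-i+1})$.

## 4 Setting and problem formulation

### 4.1 General model

We use EG's source domain, with causal arrows
$$X\to Y_S,\qquad X\to Y_D\to A\to Z,\qquad X\to Z.$$

| Variable | Meaning | Number of values |
|---|---|---|
| $X$ | hidden state | $\ell$ |
| $Y_S$ | spectator's reading | $m$ |
| $Y_D$ | demonstrator's reading, hidden from us | $d$, with $2\le d\le\ell$ |
| $A$ | action | $k\ge2$ |
| $Z$ | outcome | $r\ge2$ |

**What is known.** The sensors are column-stochastic matrices $S$ and $T$, with columns $s_x=P(Y_S|x)$ and $t_x=P(Y_D|x)$. We assume that $T$ has rank $d$, since otherwise no policy can be identified.

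There are $J$ demonstrators, who share $T$, the state distribution and the outcome mechanism. The *data* are the distributions $P_c(Z,A,Y_S)$, one for each demonstrator $c$.

**What is unknown.** A *model* consists of the state distribution $p$, the action effect $P(Z|A,X)$, and policies $\Pi_1,\dots,\Pi_J$. Each policy is a $d\times k$ matrix with unit row sums, whose columns are $\pi_{c,a}=P_c(a|Y_D)$. As in EG, all these probabilities are positive.

### 4.2 Problem formulation

A quantity is *identified* if it is the same in all models that produce the given data.

**Task 1 (Action-effect transfer).** Determine when $P(Z|A,X)$ is identified. This is the interventional effect for a target agent that sees the state.

**Task 2 (Imitation).** Determine when the policies are identified. A target agent with sensor $T$ can then copy any demonstrator exactly.

## 5 Basic step addressing both tasks: equations and algorithm

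**Basic equation:** Put $v_{z,a}(x)=p(x)P(z|a,x)$, and define
$$\Phi(v)=\sum_x v(x)\,s_xt_x^\top\in\mathbb R^{m\times d},\qquad L=\operatorname{im}\Phi .$$
The data are the vectors
$$P_c(z,a,Y_S)=\Phi(v_{z,a})\,\pi_{c,a}.\tag{1}$$

Since $\sum_zv_{z,a}=p$ for each $a$, all the $v_{z,a}$ are linear combinations of
$$n=k(r-1)+1$$
vectors, namely $p$ and the $v_{z,a}$ with $z<r$. Call these $v_1,\dots,v_n$. Let $F_a$ be the $mr\times d$ matrix that stacks $\Phi(v_{1,a}),\dots,\Phi(v_{r,a})$.

**Assumption 1.** The policies affinely span the $d\times k$ matrices with unit row sums.

**Assumption 2.** Every $F_a$ has rank $d$.

Assumption 1 holds generically when $J\ge d(k-1)+1$. Assumption 2 holds generically when $mr\ge d$ (Supplement A).

**Exact solution set:** The remaining ambiguity is described by the linear space
$$\mathcal E=\{E\in\mathbb R^{d\times d}:\ E\mathbf 1=0,\ \ \Phi(v_j)E\in L\text{ for }j=1,\dots,n\}.$$

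**Proposition 1.** *Under Assumptions 1 and 2, another model produces the same data if and only if, for some $E\in\mathcal E$ with $I+E$ invertible,*
$$\Phi(v'_{z,a})=\Phi(v_{z,a})(I+E),\qquad \Pi'_c=(I+E)^{-1}\Pi_c\quad\text{for all }z,a,c.\tag{2}$$
*The policies are identified if and only if $\mathcal E=\{0\}$. The whole model is identified if and only if, in addition, $\Phi$ is injective. In that case, Algorithm 1 returns it with probability one.*

> **Algorithm 1: Recovering the model from a crowd**
>
> 1. For each $a$, form the $mr\times J$ matrix whose $c$th column stacks the vectors $P_c(z,a,Y_S)$ over $z$. Factor it as $\hat F_a\hat B_a$, with inner dimension $d$.
> 2. Draw $d\times d$ matrices $G_1,\dots,G_k$ from a density on the solution space of $\sum_aG_a\hat B_a=\mathbf 1\mathbf 1^\top$.
> 3. Solve the following linear system for $H$ and the vectors $\hat v_{z,a}$: $H\mathbf 1=\mathbf 1$, and for each $a$, $\hat F_aG_a^{-1}H$ is the stack of the matrices $\Phi(\hat v_{z,a})$.
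> 4. Return $\hat v_{z,a}$ as $v_{z,a}$, and the $c$th column of $H^{-1}G_a\hat B_a$ as $\pi_{c,a}$.

## 6 Approach to the action-effect transfer learning task

Throughout this section, $J\ge d(k-1)+1$, and both $S$ and the model are generic.

### 6.1 Bounds for every demonstrator sensor

**Proposition 2.** *Fix any $T$ of rank $d$, and write $\gamma=\gamma(T)$. The model is identified if*
$$m\ge\lceil\gamma\rceil+\left\lceil\frac{d-1}{n}\right\rceil\qquad\text{and}\qquad mr\ge d.$$
*It is not identified if $m<\max\{\gamma,\ d/(2r)\}$. Consequently, the least sufficient number of readings lies between $\tfrac13(\gamma+d/r)$ and $\lceil\gamma\rceil+\lceil d/r\rceil$.*

The term $\gamma$ measures how many states must share one dimension of the demonstrator's perception. The other term is the cost of not knowing the policies.

### 6.2 Exact threshold in the generic case

The following is our main result.

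**Proposition 3.** *Let $T$ be generic, and put*
$$m_0=\left\lceil\frac{\ell}{d}+\frac{d-1}{n}\right\rceil .$$

*(a) If $m<m_0$, neither the action effect nor the policies are identified.*

*(b) If $m\ge m_0$, $mr\ge d$ and $\ell\ge nd$, the whole model is identified.*

*(c) If $m\ge m_0+1$ and $mr\ge d$, the whole model is identified.*

*In particular, whenever $\ell\ge\max\{nd,\ d^2/r\}$, both tasks have threshold exactly $m_0$.*

The threshold is not monotone in $d$. A finer demonstrator sensor initially lowers the demand on the spectator, because the crowd's actions reveal more about the state.

### 6.3 Exact threshold in the case of many outcomes

Now suppose $n\ge\ell$ and $mr\ge d$. Propositions 2 and 3 show that $m>\lceil\ell/d\rceil$ succeeds and $m<\lceil\ell/d\rceil$ fails. The remaining value depends on the arithmetic of $\ell$ and $d$.

**Proposition 4.** *Let $T$ be generic, $n\ge\ell$, $mr\ge d$ and $m=\lceil\ell/d\rceil\ge2$. If $d^2+\ell^2<md\ell$, the model is identified. Otherwise, let $j\ge1$ be the least index with $d\,u_{j+1}\le\ell\,u_j$. Then the model is identified if and only if*
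$$(\ell-m)\,u_{j+1}\le(d-1)\,u_{j+2}.$$
*When this inequality fails, neither the action effect nor the policies are identified.*

## 7 Approach to the imitation learning task

### 7.1 One demonstrator

With $J=1$ and $m<\ell$, the action effect is never identified (Proposition 6). The policy can still be, even with the state distribution unknown.

**Proposition 5.** *Let $J=1$ and $\kappa=\min(k,d)$. Let both sensors and the model be generic.*

*(a) If $\kappa(m-d)<\ell-d$, the policy is not identified.*

*(b) If $\kappa(m-d)\ge\ell-d$, only finitely many policies fit the data. The policy is identified if, in addition, $k\ge d$ or $\kappa(m-1-d)\ge\ell-d$.*

For $k\ge d$, the recovery is linear. Let $Q=\Phi(p)\Pi$ be the observed table $P(Y_S,A)$. Then $p$ is the unique solution of
$$\operatorname{col}\Phi(p')\subseteq\operatorname{col}Q,\qquad Sp'=Q\mathbf 1,\tag{3}$$
and $\Pi$ is the unique solution of $\Phi(p)\Pi=Q$.

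### 7.2 From imitation to action effects with few demonstrators

**Proposition 6.** *If $Jm<\ell$, the action effect is not identified, for any sensors and model. If $2\le J\le d$ and $m\ge\ell/J+d+1$, the whole model is identified for generic sensors and models.*

Thus $J\le d$ demonstrators divide the required number of readings by $J$, up to an additive term of order $d$.

## 8 Worked examples

**The missing indicator light.** Let $X=(y,b)$. The drone records the traffic situation $y\in\{1,2,3\}$ exactly, and it does not record the light $b\in\{0,1\}$. Let $d=3$ and $k=r=2$. We make three assumptions:

- The three lines through the pairs $t_{y,0}\ne t_{y,1}$, in the plane of vectors summing to one, bound a triangle.
- The light affects the outcome distribution for every $y$ and $a$.
- Four drivers have affinely independent policies.

Row $y$ of a matrix in $L$ ranges over $V_y=\operatorname{span}(t_{y,0}^\top,t_{y,1}^\top)$, and $\Phi$ is injective. For each $a$, the $y$th rows of $\Phi(v_{1,a})$ and $\Phi(v_{2,a})$ span $V_y$. So Assumption 2 holds, and every $E\in\mathcal E$ satisfies $V_yE\subseteq V_y$.

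Each vertex $w$ of the triangle therefore satisfies $w^\top E=\lambda w^\top$ for some $\lambda$. Multiplying by $\mathbf 1$ gives $\lambda=0$. The vertices form a basis, so $E=0$. By Proposition 1, $P(Z|a,y,b)$ is identified.

**A large state space.** Take $\ell=10{,}000$, $d=100$, binary actions and outcomes, and $101$ demonstrators. Generically, $133$ readings identify the whole model and $132$ do not. A single demonstrator would require $10{,}000$ readings for the action effect.

**Very coarse spectators.** Let $n\ge\ell$ and $mr\geq d$. Three readings suffice whenever $\ell/d<(3+\sqrt5)/2$.

For $(m,d,\ell)=(2,10,13)$, the count $m\ge m_0$ holds. However, Proposition 4 has $j=4$ and requires $55\le54$, so identification fails. Hence the condition $\ell\ge nd$ cannot simply be dropped from Proposition 3(b).

## 9 Conclusions

Knowing the demonstrators' sensor, and observing many of them, can reduce the spectator's required resolution from $\ell$ readings to order $\sqrt\ell$.

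Some boundary cases are not settled exactly. A gap of one reading remains when $n<\ell<nd$, and for a single demonstrator with $k<d$. When $mr<d$, our bounds match only up to a constant factor. We assume exactly known sensors and a shared state distribution, and we prove no finite-sample or conditioning guarantees.

# Supplement

## A Preliminaries

If a matrix depends polynomially on parameters, its generic rank is at least its rank at any one real parameter value. Our test values may therefore contain zero or negative entries.

The properties we study are unchanged if $s_x$ is multiplied by $\lambda_x\ne0$ and all $v_j(x)$ are divided by $\lambda_x$. They are also unchanged if all $v_j$ are multiplied by a nonzero constant. In proving generic statements, we may thus treat $S$ and $v_1,\dots,v_n$ as unconstrained. The columns of $T$ continue to sum to one.

**Lemma 1.** *Modulo a subspace of codimension $h$ in a matrix space, $N$ generic rank-one matrices span a space of dimension $\min(N,h)$.*

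*Proof.* Rank-one matrices span the whole space. Choosing them one at a time attains the stated dimension, which is therefore the generic dimension. ∎

Suppose $mr\ge d$. Set $v_{z,a}(x)=0$ outside $d$ states whose $t_x$ form a basis. Then $F_a$ has rank $d$ if the $d$ matrices $s_x\,(v_{z,a}(x))_z^\top\in\mathbb R^{m\times r}$ are independent. By Lemma 1, Assumption 2 therefore holds generically, for every $T$.

We will use the following linear system in the unknowns $E,w_1,\dots,w_n$:
$$\Phi(v_j)E=\Phi(w_j)\quad(j=1,\dots,n),\qquad E\mathbf 1=0.\tag{4}$$
It has only the zero solution exactly when $\Phi$ is injective and $\mathcal E=\{0\}$. Write $\nu_x=(v_j(x))_j$ and $\omega_x=(w_j(x))_j$, both in $\mathbb R^n$.

## B Proof of Proposition 1

**Solution set.** By (1), any model satisfying (2) gives the same data.

Conversely, suppose $F'_a\pi'_{c,a}=F_a\pi_{c,a}$ for all $c,a$. For each $a$, Assumption 1 implies that the $\pi_{c,a}$ span $\mathbb R^d$. Hence $\operatorname{col}F_a\subseteq\operatorname{col}F'_a$. Since $F_a$ has rank $d$, there is an invertible $H_a$ with
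$$F'_a=F_aH_a,\qquad \pi'_{c,a}=H_a^{-1}\pi_{c,a}.$$

The identity $\sum_aH_a^{-1}\pi_{c,a}=\mathbf 1$ holds for all $c$. By Assumption 1, it extends to every matrix with unit row sums. Adding an arbitrary vector to one column and subtracting it from another shows that all $H_a$ equal one matrix $H$. It then follows that $H\mathbf 1=\mathbf 1$. This is (2) with $E=H-I\in\mathcal E$, and it proves the sufficiency claims.

**Necessity.** This part does not use Assumption 2. Let $0\ne E\in\mathcal E$, and choose a solution $(E,w)$ of (4). Set
$$v'_j=v_j+\varepsilon w_j,\qquad \Pi'_c=(I+\varepsilon E)^{-1}\Pi_c.\tag{5}$$
The row sums of $\Pi'_c$ are one. The total mass of $p'$ is $\mathbf 1^\top\Phi(p)(I+\varepsilon E)\mathbf 1=1$. For small $\varepsilon\neq0$, all probabilities remain positive. So (5) is a model with the same data, and its policies differ by Assumption 1.

If $0\ne w\in\ker\Phi$, add $\varepsilon w$ to $v_{1,a}$ and subtract it from $v_{2,a}$. This changes the action effect but not the data.

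**Algorithm.** Let $B_a=[\pi_{1,a},\dots,\pi_{J,a}]$. Step 1 gives $\hat B_a=R_aB_a$ and $\hat F_a=F_aR_a^{-1}$, with $R_a$ invertible.

By the argument above, the solutions in Step 2 are $G_a=GR_a^{-1}$ with $G\mathbf 1=\mathbf 1$. Almost surely, $G$ is invertible, and then $\hat F_aG_a^{-1}=F_aG^{-1}$.

A solution in Step 3 has $G^{-1}H-I\in\mathcal E$. Thus $H=G$, and injectivity of $\Phi$ gives $\hat v_{z,a}=v_{z,a}$. Step 4 returns $B_a$. ∎

## C Proof of Proposition 2

**Sufficiency.** We give one choice of $S$ and $v_j$ for which (4) has only the zero solution. Let $b=\lceil(d-1)/n\rceil$ and $g=\lceil\gamma\rceil$.

Partition the states into sets $I_1,\dots,I_g$ with independent columns of $T$. By moving states into $I_1$, we may assume that it indexes a basis. Make the following choices:

- For $x\in I_i$ with $i\ge2$, set $s_x=\mathbf e_{b+i}$ and $\nu_x=0$.
- For $x\in I_1$, choose $\nu_x$ generically, and choose $s_x$ generically in the first $b+1$ coordinates.

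The rows of (4) after row $b+1$ force $\omega_x=0$ outside $I_1$.

For $x\in I_1$, write $t_x^\top E=\sum_{y\in I_1}\tilde E_{xy}t_y^\top$. Then $\tilde E\mathbf 1=0$, because each $t_y$ sums to one. Comparing coefficients of $t_y^\top$ in (4) gives
$$\sum_{x\in I_1}\tilde E_{xy}\,s_x\nu_x^\top=s_y\omega_y^\top .$$
Modulo the matrices $s_y\omega^\top$, the space $\mathbb R^{(b+1)\times n}$ has dimension $bn\ge d-1$. Lemma 1 gives $\tilde E_{xy}=0$ for $x\ne y$. Together with $\tilde E\mathbf 1=0$, this gives $E=0$, and then $w=0$. Proposition 1 now applies.

**Necessity.** If $|U|>m\operatorname{rank}T_U$, the matrices $s_xt_x^\top$ for $x\in U$ are dependent. So $\Phi$ is not injective.

If $m<d/(2r)$, then $mkr<d(k-1)$. The affine map (1) from a policy to its data is then not injective.

The final bounds follow from $\max\{\gamma,d/(2r)\}\ge(\gamma+d/r)/3$ and $n\ge r$. ∎

## D Proof of Proposition 3

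We will specialize $T$ as follows. The states in a class $\mathcal X_i$, for $i=1,\dots,d$, have $t_x=\mathbf e_i$. Any remaining states $\xi$ are called *extra* and have $\nu_\xi=0$. Put
$$N_i=\sum_{x\in\mathcal X_i}s_x\nu_x^\top\in\mathbb R^{m\times n}.$$
The $i$th columns of the equations in (4), taken together, read
$$\sum_{i'\ne i}E_{i'i}N_{i'}=\sum_{x\in\mathcal X_i}s_x(\omega_x-E_{ii}\nu_x)^\top+\sum_\xi t_\xi(i)\,s_\xi\omega_\xi^\top.\tag{6}$$

### Part (a)

The hypothesis says that
$$\Delta:=d(d-1)-n(md-\ell)>0.$$

If $md<\ell$, then $\Phi$ has a kernel and, by Lemma 1, is surjective. Both conclusions follow from Supplement B.

Otherwise, $\Phi$ is injective. Counting unknowns shows that (4) has a solution space of dimension at least $\Delta$. Thus $\mathcal E\ne\{0\}$, and the policies are not identified.

The perturbation (5) preserves the action effect only if $w_j=hv_j$ for all $j$, with one vector $h\in\mathbb R^\ell$. We bound the dimension of the solutions $(E,h)$ of this form.

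Specialize to no extra states and to class sizes $\ell_i$ that differ by at most one. In (6), the $d-1$ matrices $N_{i'}$ and the $\ell_i$ matrices $s_x\nu_x^\top$ generically have maximal joint rank. To see this, specialize each $N_{i'}$ to rank one and apply Lemma 1.

The diagonal of $E$ is determined by $E\mathbf 1=0$. So the dimension is
$$\sum_i\max(0,\,d-1+\ell_i-mn)=\max(0,\,d(d-1)+\ell-nmd)<\Delta.$$
The equality uses that the $\ell_i$ differ by at most one. The strict inequality uses $n>1$ and $\Delta>0$.

The generic dimension is no larger. Some solution of (4) therefore changes the action effect.

### Part (c)

This follows from Proposition 2, because $\gamma=\ell/d$ and $\lceil\ell/d\rceil+\lceil(d-1)/n\rceil\le m_0+1$.

### Part (b)

Put
$$b=\left\lceil\frac{d-1}{n}\right\rceil,\qquad \sigma=nb-(d-1),\qquad\mu=m-b,$$
so that $0\le\sigma<n$. The condition $m\ge m_0$ becomes
$$\ell\le\mu d+\lfloor d\sigma/n\rfloor .$$
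Since $\ell\ge nd$, this implies $\mu\ge n$. If $\ell\le\mu d$, Proposition 2 applies. Otherwise, take $d$ classes of size $\mu$, leaving at most $\lfloor d\sigma/n\rfloor$ extra states.

**Step 1: Reduction to one group of columns.** Split $\{1,\dots,d\}$ into groups of size $n$ and at most one smaller group. To a group of size $g$, attach at most $\lfloor g\sigma/n\rfloor$ extra states, with $t_\xi$ supported on that group. These allowances sum to $\lfloor d\sigma/n\rfloor$, so every extra state can be attached.

For each group, regard equations (6) as a system in the off-diagonal $E_{i'i}$, the vectors $\omega_x-E_{ii}\nu_x$, and the attached $\omega_\xi$. If all these systems have only the zero solution, then $E$ is diagonal. It follows that $E=0$ and $w=0$.

A finite intersection of generic conditions is generic. It therefore suffices to find suitable parameters for each group separately. Fix a group, labelled $\{1,\dots,g\}$, with $\eta\le\lfloor g\sigma/n\rfloor$ extra states.

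We will take $(s_x)_{x\in\mathcal X_i}$ to be a basis of a $\mu$-dimensional subspace $L_i\subseteq\mathbb R^m$. Then $N_i$ can be any matrix with columns in $L_i$. Reducing a matrix modulo $L_i$ means reducing each column.

**Step 2: Choice of subspaces.** List $1,\dots,n$ cyclically, and divide the first $g\sigma$ terms into consecutive blocks $K_1,\dots,K_g$ of size $\sigma$. Each index lies in at least $\eta$ different blocks. Define
$$\mathcal W=\{N\in\mathbb R^{m\times n}:N_{ij}=0\text{ whenever }i\le g,\ j\in K_i\}.$$

Let $R=\operatorname{span}(\mathbf e_{g+1},\dots,\mathbf e_m)$. For $i\le g$, choose $R_i\subseteq R$ of codimension $b-1$. Its dimension is $\mu-g+1\ge1$. If $b\ge2$, choose the $R_i$ pairwise distinct. Set
$$L_i=R_i\oplus\operatorname{span}(\mathbf e_{i'}:i'\le g,\ i'\ne i).$$
This space has dimension $\mu$. Modulo $L_i$, the space $\mathcal W$ has dimension
$$(n-\sigma)+(b-1)n=d-1 .$$

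**Step 3: Choice of the $N_{i'}$.** For $i'\le g$, choose $N_{i'}$ generically among matrices in $\mathcal W$ with columns in $L_{i'}$. For $i'>g$, choose it generically in $\mathcal W$, and then choose $L_{i'}$ to contain its columns. The latter is possible because $n\le\mu$.

We claim that, for every $i\le g$, the matrices $N_{i'}$ with $i'\ne i$ are independent modulo $L_i$.

First consider $i'\le g$. If $b=1$, the allowed values of $N_{i'}$ fill the entire $(d-1)$-dimensional image of $\mathcal W$. If $b\ge2$, their image has dimension at least $n$, because $R_{i'}\not\subseteq R_i$. In both cases, the dimension is at least $g-1$. These $g-1$ matrices can therefore be chosen independent, one at a time.

Each remaining $N_{i'}$ ranges over the entire image of $\mathcal W$, so these matrices can complete a basis. The claim thus holds generically for each $i$, and hence for all $i\le g$ simultaneously.

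**Step 4: The extra states.** Give every attached extra state $s_\xi=\mathbf e_1+\dots+\mathbf e_g$. Choose the $t_\xi$ so that any $\eta$ of the vectors $\tau_i=(t_\xi(i))_\xi\in\mathbb R^\eta$ are independent.

Consider entry $(i,j)$ of (6), where $j\in K_i$. The left side vanishes by the definition of $\mathcal W$. The first sum on the right vanishes because vectors in $L_i$ have zero $i$th coordinate. Therefore
$$\sum_\xi t_\xi(i)\,\omega_\xi(j)=0 .$$
Each $j$ belongs to at least $\eta$ blocks, so all $\omega_\xi$ vanish.

Now reduce (6) modulo $L_i$. Step 3 gives $E_{i'i}=0$ for $i'\ne i$. Finally, independence of the $s_x$ in $\mathcal X_i$ gives $\omega_x-E_{ii}\nu_x=0$. This is what Step 1 required.

For the last sentence of the proposition, note that $\ell\ge d^2/r$ and $m\ge m_0$ imply $mr\ge d$. ∎

## E Proof of Proposition 4

Here $(m-1)d<\ell\le md$. Generically, $\Phi$ is injective and the $v_j$ span $\mathbb R^\ell$. Thus
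$$\mathcal E=\{E:LE\subseteq L,\ E\mathbf 1=0\}.$$

Let $M$ be the representation with maps $M_y=\operatorname{diag}(S_{y,\cdot})T^\top$. The inclusion $LE\subseteq L$ says that, for a unique $E'$, we have $M_yE=E'M_y$ for all $y$. So $\mathcal E=\{0\}$ exactly when no nonzero endomorphism of $M$ annihilates $\mathbf 1$. This rank condition is the same over $\mathbb R$ and $\mathbb C$.

**We may take $M$ generic.** Up to a change of basis in $\mathbb C^\ell$, specifying $M$ is equivalent to specifying $L$. Varying $t_x$ moves the basis element $s_xt_x^\top$ of $L$ within the $d$-dimensional space $s_x\otimes\mathbb C^d$. Rescaling $t_x$ does not affect $L$.

By Lemma 1, the other $\ell-1\ge(m-1)d$ basis elements span the quotient by this space. Hence $s_x\otimes\mathbb C^d$ maps onto $\mathbb C^{m\times d}/L$, for every $x$. The map from sensors to the Grassmannian therefore has surjective differential, and its image is Zariski dense.

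**The two cases.** If $d^2+\ell^2<md\ell$, (K1) gives identification.

Otherwise the reverse inequality is strict, since $\ell>d$. The ratios $u_{i+1}/u_i$ decrease to the larger root of $\rho^2-m\rho+1$. Consequently, $j$ exists. By (K2), $P_j$ is a summand of $M$, and all other summands are copies of $P_j$ or $P_{j-1}$.

Let $\bar M$ be the quotient of $M$ by the subrepresentation generated by $\mathbf 1$. The $m$ vectors $M_y\mathbf 1$ are independent, and the induced maps on the quotient are unconstrained. So $\bar M$ is generic of dimension $(d-1,\ell-m)$. The endomorphisms annihilating $\mathbf 1$ are exactly $\operatorname{Hom}(\bar M,M)$.

For a generic representation $C$ of dimension $(d',\ell')$, we have
$$\dim\operatorname{Hom}(C,P_j)=\max(0,\ \ell'u_{j+1}-d'u_{j+2}).\tag{7}$$
Indeed, counting equations and unknowns gives the lower bound. In the second case of (K2), the left side is zero, so equality follows. In the first case, use (K3), the identity
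$$u_{i+1}u_{j+1}-u_iu_{j+2}=u_{j-i+1},$$
and the fact that consecutive terms of $(u_i)$ never have opposite signs.

By (7), $\operatorname{Hom}(\bar M,P_j)=0$ exactly when the stated inequality holds. Since the ratios decrease, that inequality also gives $\operatorname{Hom}(\bar M,P_{j-1})=0$. This proves the criterion.

**The action effect.** Suppose a perturbation (5) preserves the action effect. Then, for some $h$, we have $\Phi(hv)=\Phi(v)E$ for all $v$. Thus $h(x)t_x^\top=t_x^\top E$ for every $x$. Multiplying by $\mathbf 1$ gives $h=0$, and hence $E=0$. ∎

## F Proofs of Propositions 5 and 6

**Lemma 2.** *Let $2\le\kappa\le d$. Let $S,T,p$ be generic, and let $B\in\mathbb R^{d\times\kappa}$ be generic with first column $\mathbf 1$. Consider the real solutions of*
$$\Phi(p')B'=\Phi(p)B,\qquad B'\mathbf e_1=\mathbf 1.\tag{8}$$

*(i) If $\kappa(m-d)<\ell-d$, there are solutions with $B'\ne B$ arbitrarily close to $(p,B)$.*

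*(ii) Otherwise, $\Phi(p)$ has rank $d$, and there are finitely many solutions. The solution is unique if $\kappa=d$ or $\kappa(m-1-d)\ge\ell-d$.*

*Proof.* (i) At a generic point, the map $(p,B)\mapsto\Phi(p)B$ has locally constant rank. Its fibre is therefore locally a manifold of dimension at least
$$\ell+d(\kappa-1)-m\kappa>0.$$
By Lemma 1, the solutions with $B'=B$ form an affine space of the smaller dimension $\max(0,\ell-m\kappa)$.

(ii) Here $m\ge d$. The differential is
$$(w,\dot B)\mapsto\Phi(w)B+\Phi(p)\dot B,\qquad\dot B\mathbf e_1=0.$$
We show that it is injective at one point. For $x\le d$, take $s_x=\mathbf e_x$, $t_x=\mathbf e_x$ and $p(x)=1$. For the other states, take $p(x)=0$, with $t_x$ generic and $s_x$ generic in the last $m-d$ coordinates. Then $\Phi(p)$ has rank $d$.

Suppose $(w,\dot B)$ is in the kernel. By Lemma 1, the $\ell-d\le\kappa(m-d)$ matrices $s_xt_x^\top B$ with $x>d$ are independent. The last $m-d$ rows therefore force $w(x)=0$ for $x>d$. The first $d$ rows read
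$$\operatorname{diag}(w(1),\dots,w(d))B+\dot B=0.$$
The first column gives $w=0$, and then $\dot B=0$. A polynomial map with generically injective differential has finite fibres through generic points.

Suppose $\kappa=d$. Any solution of (8) satisfies $\operatorname{col}\Phi(p')\subseteq\operatorname{col}\Phi(p)$ and $\Phi(p')\mathbf 1=\Phi(p)\mathbf 1$. These two conditions imply $\Phi(p')=\Phi(p)H$ with $H\mathbf 1=\mathbf 1$. Then $(p'-p,(I-H)B)$ is in the kernel of the differential. So $p'=p$ and $B'=B$. This also proves the assertion about (3).

Finally, suppose $\kappa(m-1-d)\ge\ell-d$. Treat $S$ as unconstrained, as in Supplement A. Its first $m-1$ rows leave finitely many solutions. Each solution other than $(p,B)$ has
$$\operatorname{diag}(p')T^\top B'-\operatorname{diag}(p)T^\top B\ne0.$$
Indeed, the first column is $p'-p$, and $\operatorname{diag}(p)T^\top$ is injective. A generic last row annihilates none of these finitely many nonzero matrices. ∎

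**Proof of Proposition 5.** Let $B$ consist of $\mathbf 1$ and the first $\kappa-1$ columns of $\Pi$. The data determine $\Phi(p)B$, and $p$ determines $\Pi$ when $\Phi(p)$ has rank $d$. So (b) follows from Lemma 2(ii).

For (a), write $\Pi=BC$, where $C$ has rank $\kappa$ and $C\mathbf 1=\mathbf e_1$. Take a nearby solution $(p',B')$ from Lemma 2(i), and put $\Pi'=B'C$. This is a different positive policy with the same table $P(Y_S,A)$. The vector $p'$ is positive and sums to one.

To match the outcomes as well, put $f_a=T^\top\pi_a$ and $f'_a=T^\top\pi'_a$. Define $v'_{z,a}$ by
$$v'_{z,a}f'_a=v_{z,a}f_a+\frac{p'f'_a-pf_a}{r}.$$
For a sufficiently close solution, these vectors are positive, and they sum over $z$ to $p'$. Since $S(p'f'_a-pf_a)=0$, they reproduce (1). ∎

**Proof of Proposition 6.** Fix an action $a$. If $Jm<\ell$, some $w\ne0$ satisfies $\Phi(w)\pi_{c,a}=0$ for all $c$. Adding $\varepsilon w$ to $v_{1,a}$ and subtracting it from $v_{2,a}$ changes the action effect but not the data.

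For sufficiency, apply Lemma 2(ii) with $\kappa=J$ and $B=[\mathbf 1,\pi_{1,1},\dots,\pi_{J-1,1}]$. This identifies $p$. Since $\Phi(p)$ has rank $d$, it also identifies every policy.

For each $a$, the map $v\mapsto\Phi(v)[\pi_{1,a},\dots,\pi_{J,a}]$ is injective by Lemma 1, because $\ell\le mJ$. Equation (1) therefore identifies all $v_{z,a}$. ∎
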